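# THE EXACT INFORMATION COST OF SPECTRAL DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spectral optimizers such as Muon turn a matrix gradient into an update of bounded spectral norm. How many bits about the gradient are needed to keep a prescribed fraction of the best linearized descent? We determine this number to leading order for every matrix shape, rank bound, and descent fraction. For large square matrices, $b$ bits per entry leave a worst-case relative shortfall of $(\sqrt e/2)\,16^{-b}$ once $b\ge 1/(8\ln 2)$. One bit per entry therefore retains 94.8% of the descent, and no representation does better. We also give an explicit formula for the cost of each individual singular spectrum. One code attains all these costs, up to any fixed slack per entry, using a constant expected number of singular value decompositions. Its decoder needs no knowledge of the spectrum. Combined with calibrated clipping, the code attains the optimal bit rate and the optimal dependence on gradient error together.

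## 1 INTRODUCTION

A matrix update that is stored or sent between devices must be described by finitely many bits. For a gradient $G$, the best update of unit spectral norm is the polar factor, and its linearized descent is the nuclear norm $\|G\|_*$ (Bernstein & Newhouse, 2024). A finite description loses part of this descent. We ask: *what is the least information that preserves a given fraction of it, and can a description of that length be computed efficiently?*

Anonymous (2026) measures gradient information by the radius of an adversarial error. In that model, one more bit of descent accuracy requires one more bit of input precision. The radius specifies how accurate an arbitrary approximation must be. It leaves open how short a well-chosen description can be.

We allow every possible description, which makes the question a covering problem for the spectral ball. Volume estimates settle such problems only up to a constant number of bits per entry. At one or two bits per entry, that constant is the whole question. Random coding also leaves the encoder with an exponentially large search. Our results address both difficulties.

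- We find the *exact minimax tradeoff between bits and descent* for all shapes and rank bounds (Theorem 1).
- We identify the *cost of each gradient spectrum*. Below it, every code fails with overwhelming probability on randomly rotated inputs (Theorem 2).
- We construct an *efficient code that is optimal for all spectra at once* (Theorem 3).
- We show that *optimal compression preserves the optimal uncertainty term* in nonconvex stationarity guarantees (Proposition 4).

### 1.1 Comparison with related work

**Precision and compressed spectral updates.** Anonymous (2026) introduces the minimax study of descent shortfall under Frobenius error and proves that calibrated clipping is optimal. We use that criterion throughout and that clipping bound in Section 4. Low-rank, quantized, and sign-based compression are studied by Vogels et al. (2019), Ahn et al. (2025), Thérien et al. (2025), and Smirnova & Kravatskiy (2026). Our lower bounds apply to every format for a single update.

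**Vector and manifold quantization.** Safaryan et al. (2022) and Albasyoni et al. (2020) study optimal Euclidean gradient compression, which corresponds to matrices with one column. Szarek (1998) bounds the metric entropy of homogeneous spaces up to a constant per dimension. Dai et al. (2008) and Wei et al. (2017) study ball volumes and codes on Grassmannians and unitary groups. The passage from a probability estimate to a random codebook is due to Shannon (1959). To our knowledge, neither the exact cost of spectral descent nor an efficient code attaining it was known.

**Matrix integrals.** Our potential is the real version of the free energy that Brézin & Gross (1980) derived for the unitary group in an external field. The formula and the idea of verifying it through a differential equation are theirs. Its two phases at a flat spectrum were found by Gross & Witten (1980) and Wadia (1980), and proved by Johansson (1998). Guionnet & Huang (2023) give variational limits for general rectangular integrals. We prove the uniform estimate we need directly.

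**Sequential coding.** Greedy selection among Gaussian vectors comes from sparse regression codes (Venkataramanan et al., 2014). Theis et al. (2022) and Ohayon et al. (2025) compress data by steering a diffusion. Our code combines these ideas with Föllmer's entropy-optimal drift (see Lehec, 2013) and stochastic localization (Eldan, 2013). As in El Alaoui et al. (2022), an explicit approximation replaces the conditional mean.

## 2 Exact minimax descent under a bit budget

**Notation and information model.** Let $\mathbb M=\mathbb R^{n\times k}$ with $n\ge k$, and let $K=\{D\in\mathbb M:\|D\|_{\rm op}\le1\}$. A *frame* is a matrix with orthonormal columns, and $K$ is the convex hull of the frames. We measure lengths in nats, with one bit counting as $\ln2$. For $0<\rho<1$, define

$$\mathfrak B_r(\rho)=\min\Big\{\ln|\mathcal C|:\ \mathcal C\subset K,\quad \max_{D\in\mathcal C}\langle G,D\rangle\ge\rho\|G\|_*\ \text{ whenever }\operatorname{rank}G\le r\Big\}.$$

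This is the shortest fixed message length that guarantees a fraction $\rho$ of the optimal descent.

For $0<\gamma<1$, define $R_\gamma(\rho)$ parametrically, with $0<x<1$, by

$$\begin{aligned}
\rho&=\frac{\sqrt{1-x^2}}{1-\gamma+\gamma x}\Big(\frac{\gamma x}{2}+\frac{1-\gamma}{1+x}\Big),\\
R_\gamma&=\frac{1-x}{4}-\frac{\gamma(1-x)^2}{8}+\frac{\ln(1-\gamma+\gamma x)}{4\gamma}-\frac\gamma4\ln x+\frac{1-\gamma}{2}\ln\frac{1+x}{2x}.
\end{aligned}\tag{1}$$

For $\gamma=1$, put

$$R_1(\rho)=\begin{cases}\rho^2/2,&\rho\le1/2,\\[1mm] \dfrac18+\dfrac14\ln\dfrac1{2(1-\rho)},&\rho\ge1/2.\end{cases}\tag{2}$$

**Theorem 1 (Exact minimax information).** *Fix $0<\rho<1$. As $n\to\infty$, uniformly over $1\le r\le k\le n$,*

$$\mathfrak B_r(\rho)=nr\big(R_{r/n}(\rho)+o(1)\big).$$

*Proof idea.* Section 3 gives the cost of each spectrum. Convexity shows that a flat spectrum is the most expensive, and its cost is (1)–(2). Random frames then give one codebook for all inputs. The full proof is in Appendix E. □

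**Interpretation of the two regimes.** For square matrices with no rank restriction, $b$ bits per entry give the limiting fraction

$$\rho=\sqrt{2b\ln2}\quad(b\le b_c),\qquad\quad \rho=1-\frac{\sqrt e}{2}\,16^{-b}\quad(b\ge b_c),$$

where $b_c=1/(8\ln2)\approx0.18$. Above $b_c$, each extra bit per entry gives four bits of descent accuracy. As $\gamma\to0$, formula (1) becomes the Euclidean law $-\frac12\ln(1-\rho^2)$.

| Bits per entry | 1/4 | 1/2 | 1 | 2 |
|---|---|---|---|---|
| Optimal fraction, square matrix | 58.8% | 79.4% | 94.8% | 99.7% |
| Optimal fraction, vector | 54.1% | 70.7% | 86.6% | 96.8% |

**Low-rank gradients.** The leading term does not depend on $k$, so the unknown row space of a low-rank gradient is asymptotically free. Sending low-rank factors can lose this saving. For example, take $r=1$ and $k=n$. Against $G=uv^\top$ with independent uniform unit vectors, a fixed rank-one frame direction $xy^\top$ scores $c_1c_2$, where $c_1=\langle u,x\rangle$ and $c_2=\langle v,y\rangle$. Their joint density is at most

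$$Cn[(1-c_1^2)(1-c_2^2)]^{(n-3)/2}\le Cn(1-|c_1c_2|)^{n-3}.$$

A codebook of rank-one matrices therefore needs $-n\ln(1-\rho)-O(\ln n)$ nats. To leading order, this is more than twice the optimum $-\frac n2\ln(1-\rho^2)$.

## 3 Optimal information for every gradient spectrum

A *code* has a shared random seed, independent of the input. For each seed, it has a prefix-free set of messages, a measurable encoder into that set, and a decoder into $K$. We write $\ell$ for the message length and $D$ for the decoded matrix. This model includes every adaptive sequence of yes/no questions about the gradient.

**The potential.** Let $\sigma_1,\dots,\sigma_k$ be the singular values of $F\in\mathbb M$, and set $\sigma_j=0$ for $k<j\le n$. Let $a\ge0$ be the least number such that

$$\sum_{j=1}^n\frac1{\nu_j}\le2,\qquad\text{where }\nu_j=\sqrt{\sigma_j^2+a^2}.$$

With $\chi(x)=\frac14x^2\ln x-\frac38x^2$, define

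$$\Psi_n(F)=\sum_{j=1}^n\nu_j-\frac14\sum_{i,j=1}^n\ln(\nu_i+\nu_j)-\frac{a^2}2+\chi(n),\tag{3}$$

$$I_n(G,\rho)=\sup_{t\ge0}\big\{\rho t\|G\|_*-\Psi_n(tG)\big\}.\tag{4}$$

**Theorem 2 (Information required by a spectrum).** *Fix $0<\rho<1$ and $\eta>0$. The following holds for all $n\ge n_0(\rho,\eta)$, all $k\le n$, and all $G\ne0$. Apply any code to $OG$, where $O$ is a uniform $n\times n$ orthogonal matrix. Then*

$$\Pr\big(\langle OG,D\rangle\ge\rho\|G\|_*\ \text{ and }\ \ell\le I_n(G,\rho)-\eta nk\big)\le e^{-\eta nk/2}.$$

*Moreover, if $\mathbb E\langle OG,D\rangle\ge\rho\|G\|_*$, then $\mathbb E\ell\ge I_n(G,\rho)-\eta nk$.*

*Proof idea.* Kraft's inequality reduces the claim to a bound on the Laplace transform of a uniform frame. Its logarithm solves $\Delta\psi+\|\nabla\psi\|_F^2=k$, and (3) solves this equation up to a small residual. A diffusion compares the two functions. Appendix C has the details. □

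We count computation in real arithmetic. Gaussian sampling, singular value decompositions (SVDs), and solutions of monotone scalar equations are treated as exact operations. Messages are finite binary strings.

**Theorem 3 (Efficient optimal code).** *Fix $0<\rho<1$ and $\eta>0$. For all $n\ge n_0(\rho,\eta)$ and $k\le n$, there is one code such that, for every $G\ne0$,*

$$\langle G,D\rangle\ge\rho\|G\|_*\quad\text{almost surely},\qquad\mathbb E\ell\le I_n(G,\rho)+\eta nk.$$

*In expectation, encoding and decoding use $O_{\rho,\eta}(1)$ SVDs and products of matrices of side at most $2n$, $O_{\rho,\eta}(1)$ scalar equations, and $O_{\rho,\eta}(n^2\log n)$ other operations.*

*Proof idea.* For $n>k$, the map $S=\nabla\Psi_n$ preserves singular vectors and replaces $\sigma_i$ by

$$m_i=\sum_{j=1}^n\frac1{2\nu_j}\,\frac{\sigma_i}{\nu_i+\nu_j}\in[0,1].\tag{5}$$

It is thus a soft spectral clipping map. Both parties keep a matrix $Y$, and the encoder also holds a rescaled gradient $F$. In each round, $Y$ drifts along $S(Y)$ and receives nearly Gaussian noise. The encoder selects that noise to correlate with $S(Y+F)-S(Y)$.

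The differential equation shows that $\Psi_n(Y+F)-\Psi_n(Y)$ then gains almost one unit for each nat sent. At termination this difference is almost $\langle F,S(Y)\rangle$, which gives equality in the lower bound up to the slack. Appendix D specifies and analyzes the code. □

## 4 Optimization guarantees with optimal rate and uncertainty

Now the encoder sees only an observation $H$ with $\|H-G\|_F\le\delta$, where $\delta>0$.

**Proposition 4 (Compression under gradient uncertainty).** *Fix $0<\rho<1$ and $\eta>0$, and let $n$ be sufficiently large.*

*(a) There are a constant $\rho'\in[\rho,1]$ and a code, with the computational cost of Theorem 3, such that for all admissible $G,H$,*

$$\mathbb E\ell\le nk\big(R_{k/n}(\rho)+\eta\big),\qquad\mathbb E\langle G,D\rangle\ge\rho'\big(\|G\|_*-\sqrt k\,\delta\big).$$

*(b) If a code guarantees $\mathbb E\langle G,D\rangle\ge\rho(\|G\|_*-c)$ for all admissible $G,H$, then $c\ge\sqrt k\,\delta$. Its worst-case expected length is at least $nk(R_{k/n}(\rho)-\eta)$.*

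*(c) Suppose $f(W+X)\le f(W)+\langle\nabla f(W),X\rangle+\frac\beta2\|X\|_{\rm op}^2$ and $f(W_0)-\inf f\le\Delta_0$. Using the code in (a), the iteration $W_{t+1}=W_t-\sqrt{2\Delta_0/(\beta T)}\,D_t$ satisfies*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(W_t)\|_*\le\frac1\rho\sqrt{\frac{2\beta\Delta_0}{T}}+\sqrt k\,\delta.\tag{6}$$

Appendix F proves the proposition.

**A total bit budget.** Bound (6) reaches $\sqrt k\,\delta+\varepsilon$ after $\lceil2\beta\Delta_0/(\rho\varepsilon)^2\rceil$ steps. For square matrices and any $\rho\le1/2$, the resulting total length has leading term $n^2\beta\Delta_0/\varepsilon^2$ nats. It is larger for $\rho>1/2$. Thus $0.18$ bits per entry minimizes this budget with the fewest iterations, four times the uncompressed count.

## 5 Conclusion

The information cost of a spectral update is the Legendre transform (4) of an explicit potential, and the gradient of that potential yields an optimal code. The results are asymptotic in the larger matrix dimension, and the running-time constant grows at least exponentially in $1/\eta$ in our construction. The lower bounds concern one update. We do not determine how much a method can save by predicting gradients from earlier iterations.

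## A Overview

Appendix B establishes the properties of the potential. Appendices C, D, E, and F prove Theorem 2, Theorem 3, Theorem 1, and Proposition 4, in that order.

Throughout, $|X|=\|X\|_F$, and $Z_n(F)=\mathbb Ee^{\langle F,U\rangle}$ for a uniform $n\times k$ frame $U$. For $N\ge n$, we view $F$ as an $N\times k$ matrix by appending zero rows.

## B The potential

### B.1 Convexity and the differential equation

**Lemma 5.** *Let $n>k$. Then $\Psi=\Psi_n$ is smooth and convex, and $\Psi(0)=0$. Its gradient $S$ is given by (5), is $3/(n-k)$-Lipschitz, and satisfies*

$$\sigma_i(1-m_i)\le n.\tag{7}$$

*The residual $\mathcal R=\Delta\Psi+|S|^2-k$ obeys*

$$|\mathcal R|\le\frac{3k}{n-k},\qquad\mathcal R\le\sum_{i\le k}\Big(\frac{2n}{\nu_i^2}-\frac1{2\nu_i}\Big).\tag{8}$$

*Proof.* Since $n>k$, we have $\sum_j\nu_j^{-1}=2$ and $(n-k)/2\le a\le n/2$. The weights $\pi_j=1/(2\nu_j)$ sum to one. At $F=0$ we have $a=n/2$, which gives $\Psi(0)=0$.

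With $P=(FF^\top+a^2I)^{1/2}$, the two sums in (3) are $\operatorname{tr}P$ and $\ln\det(P\otimes I+I\otimes P)$, and the constraint is $\operatorname{tr}P^{-1}=2$. The implicit function theorem gives smoothness.

*Step 1: Gradient.* Treat $a$ as a free variable in (3). The derivative with respect to $a^2$ is

$$\frac12\sum_j\frac1{\nu_j}-\frac18\Big(\sum_j\frac1{\nu_j}\Big)^2-\frac12=-\frac18\Big(\sum_j\frac1{\nu_j}-2\Big)^2.\tag{9}$$

This vanishes to second order on the constraint. Both first and second derivatives in $\sigma$ may therefore be computed with $a$ held fixed. We get $m_i=\phi_i\sigma_i/\nu_i$, where

$$\phi_i=1-\frac12\sum_j\frac1{\nu_i+\nu_j}=\sum_j\pi_j\frac{\nu_i}{\nu_i+\nu_j}\in[0,1].$$

This is (5). Since $\nu_i-\sigma_i\le a$, we also have $\sigma_i(1-m_i)\le\sum_j\pi_j(a+\nu_j)\le n$.

*Step 2: Hessian.* For $v\in\mathbb R^k$, put $w_i=\sigma_iv_i/\nu_i$, with $w_i=0$ for $i>k$. The Hessian in $\sigma$ has quadratic form

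$$\sum_{i\le k}\phi_i\frac{a^2v_i^2}{\nu_i^3}+\frac14\sum_{i,j\le n}\frac{(w_i+w_j)^2}{(\nu_i+\nu_j)^2}\ \le\ \sum_{i\le k}v_i^2\Big(\frac{a^2}{\nu_i^3}+\sum_j\frac1{(\nu_i+\nu_j)^2}\Big).$$

The form is nonnegative. The bracket is at most $3n/(2\nu_i^2)$. Using $(\nu_i+\nu_j)^2\ge4\nu_i\nu_j$, it is also at most $3/(2a)$.

Suppose the $k$ singular values are distinct and positive. Differentiating $S(OFO')=OS(F)O'$ gives the remaining eigenvalues of the matrix Hessian:

$$\frac{m_i-m_j}{\sigma_i-\sigma_j},\quad\frac{m_i+m_j}{\sigma_i+\sigma_j}\quad(i<j\le k),\qquad\frac{m_i}{\sigma_i}\quad(n-k\text{ times each}).\tag{10}$$

Each is a difference quotient of the gradient between $\sigma$ and a signed permutation of $\sigma$, so it lies in $[0,3/(2a)]$. Convexity and the Lipschitz bound follow everywhere by continuity.

*Step 3: Residual.* We have $\sigma_im_i=\sum_l\pi_l\big(\nu_i-\nu_l+\sigma_l^2/(\nu_i+\nu_l)\big)$. Define

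$$c_{ij}=\frac1{\nu_i+\nu_j}\Big(1-\sum_l\frac{\pi_l\sigma_l^2}{(\nu_i+\nu_l)(\nu_j+\nu_l)}\Big).$$

Then $c_{ij}=(\sigma_im_i-\sigma_jm_j)/(\sigma_i^2-\sigma_j^2)$ whenever $\sigma_i\ne\sigma_j$. Summing the Hessian eigenvalues gives

$$\Delta\Psi=\sum_{i\le k}\Big(\partial_{\sigma_i}^2\Psi+\sum_{j\le n,\ j\ne i}c_{ij}\Big).$$

Fix $i$, and set $p=\sum_j\pi_j/(\nu_i+\nu_j)$ and $q=\sum_j\pi_j\nu_j/(\nu_i+\nu_j)=1-\nu_ip$. Insert the factor $2\pi_j\nu_j=1$ into $\sum_jc_{ij}$. Symmetrize the resulting double sum using

$$\nu_j\sigma_l^2+\nu_l\sigma_j^2=(\nu_j+\nu_l)(\nu_j\nu_l-a^2).$$

This gives $\sum_{j\le n}c_{ij}=2q-q^2+a^2p^2=1-\sigma_i^2p^2=1-m_i^2$. Hence

$$\mathcal R=\sum_{i\le k}\big(\partial_{\sigma_i}^2\Psi-c_{ii}\big).$$

Finally, $0\le c_{ii}\le1/(2a)$. Since $\pi_l\sigma_l^2/(\nu_i+\nu_l)^2\le1/(8\nu_i)$, we also have $c_{ii}\ge1/(2\nu_i)-n/(16\nu_i^2)$. Together with Step 2, these bounds prove (8). □

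### B.2 Adding rows

**Lemma 6.** *For $k\le n\le N\le2n$ and $F\in\mathbb R^{n\times k}$,*

$$|\Psi_N(F)-\Psi_n(F)|\le(N-n)\Big(k+\frac{\|F\|_*}n\Big),\qquad\ln Z_n(F)\le\ln Z_N(F)+\frac{N-n}N\|F\|_*.\tag{11}$$

*The function $\Psi_n$ is convex also when $n=k$. The supremum in (4) is attained with $t\|G\|_*\le nk/(1-\rho)$. For $\rho\le\rho'<1$,*

$$I_N(G,\rho')\le I_n(G,\rho)+\frac{3k}{1-\rho'}\big(N-n+n(\rho'-\rho)\big).\tag{12}$$

*Proof.* Allow real $N>k$ by giving the added zero singular value weight $N-k$ in every sum. The calculations in $\sigma$ in Steps 1 and 2 above are unchanged. By (9),

$$\partial_N\Psi_N=a-\frac N2-\frac12\sum_j\ln\frac{a+\nu_j}N.$$

Use $1-1/x\le\ln x\le x-1$ and $\sum_j(a+\nu_j)^{-1}\le\min\{2,N/(N-k)\}$. The logarithmic sum then lies in $[-2k,\|F\|_*/N]$, so $|\partial_N\Psi_N|\le k+\|F\|_*/N$.

As $N\downarrow k$, the parameter $a$ decreases to its value at $N=k$. If that value is zero, then all $\sigma_i$ are positive, and $(N-k)^2\ln a\to0$ because $2a\ge N-k$. Thus $\Psi_N\to\Psi_k$. Integration gives the first bound in (11), and convexity passes to the limit.

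By (7), the expression in (4) is nonincreasing once $t\|G\|_*\ge nk/(1-\rho)$. This also passes to the limit. Evaluating (11) at a maximizer for $I_N(G,\rho')$ gives (12).

The top $n$ rows of a uniform $N\times k$ frame have polar decomposition $UP$, where $U$ is a uniform frame independent of $P$. By invariance, $\mathbb EP=cI$. Since $P^2\preceq P\preceq I$, we have $n/N\le c\le1$. Jensen's inequality gives

$$Z_N(F)\ge Z_n(cF)\ge Z_n(F)e^{-(1-c)\|F\|_*}.\qquad\square$$

## C The information lower bound

### C.1 Comparison with the frame integral

**Lemma 7.** *For fixed $C_0$, we have $\ln Z_n(F)\le\Psi_n(F)+o(nk)$ as $n\to\infty$, uniformly over $k\le n$ and $\|F\|_*\le C_0nk$.*

*Proof.* First suppose $n-k\ge\kappa n$ and $\|F\|_{\rm op}\le Ln$. We show that

$$\ln Z_n(F)\le\Psi_n(F)+C_{\kappa,L}\,k.\tag{13}$$

Constants in Steps 1–3 may depend on $\kappa$ and $L$.

*Step 1: A diffusion.* Frames have $|U|^2=k$, so $\Delta Z_n=kZ_n$. Start a matrix Brownian motion $Y$ at $F$. Change measure using the martingale $Z_n(Y_s)e^{-ks/2}/Z_n(F)$. By Girsanov's theorem, $Y$ now has drift $\nabla\ln Z_n(Y)$. Expanding $Z_n$ as an average shows that its law is also that of $F+sU+B_s$, where $U$ is a random frame and $B$ is an independent Brownian motion.

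For $w=\ln Z_n-\Psi_n$, the drift of $w(Y_s)$ is

$$\tfrac12\Delta w+\langle\nabla\ln Z_n,\nabla w\rangle=\tfrac12|\nabla w|^2-\tfrac12\mathcal R.$$

Since $\nabla w$ is bounded, Itô's formula gives

$$w(F)\le\mathbb Ew(Y_T)+\frac12\int_0^T\mathbb E\mathcal R(Y_s)\,ds.\tag{14}$$

*Step 2: The accumulated residual.* For $i\le k$, we have $|\nu_i(Y_s)-s|\le\xi_s:=(L+1)n+\|B_s\|_{\rm op}$. For $s\ge n$, the standard moment bound for Gaussian matrices gives $\mathbb E\xi_s^4\le C(ns)^2$. Using $1/\nu\ge1/s-(\nu-s)/s^2$ and $\nu_i\ge\kappa n/2$, we obtain

$$\mathbb E\frac1{\nu_i}\ge\frac1s-\frac{C\sqrt n}{s^{3/2}},\qquad\mathbb E\frac n{\nu_i^2}\le\frac{4n}{s^2}+\frac Cn\Pr(\xi_s>s/2)\le\frac{Cn}{s^2}.$$

Apply the first bound in (8) for $s\le n$ and the second for $s\ge n$. The integral term in (14) is then at most $Ck-\frac k4\ln(T/n)$.

*Step 3: The terminal value.* Let $T\to\infty$ with $n,k,F$ fixed. The event $\xi_T>T^{2/3}$ contributes $o(1)$ to $\mathbb Ew(Y_T)$, by Gaussian tails and $|w(Y)|\le2\|Y\|_*$. On its complement, all singular values are $T(1+o(1))$ and $a\to(n-k)/2$. Formula (3) gives

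$$\Psi_n(Y_T)=\|Y_T\|_*-\Big(\frac{nk}2-\frac{k^2}4\Big)\ln T-\frac{k^2}4\ln2+\chi(n)-\chi(n-k)+o(1).\tag{15}$$

The frames form a manifold of dimension $d_0=nk-k(k+1)/2$. Its volume in the Frobenius metric is

$$\mathrm{Vol}=2^{k(k-1)/4}\prod_{j=n-k+1}^n\frac{2\pi^{j/2}}{\Gamma(j/2)}.$$

If $U_0$ is the polar factor of $Y$, then $\|Y\|_*-\langle Y,U\rangle\ge\frac12\sigma_{\min}(Y)|U-U_0|^2$ for every frame $U$. Laplace's method and Stirling's formula now yield

$$\begin{aligned}\ln Z_n(Y_T)&\le\|Y_T\|_*+\frac{d_0}2\ln\frac{2\pi}T-\ln\mathrm{Vol}+o(1)\\&=\|Y_T\|_*-\frac{d_0}2\ln T-\frac{k^2}4\ln2+\sum_{j=n-k+1}^n\Big(\frac{j-1}2\ln j-\frac j2\Big)+O(k).\end{aligned}$$

Each summand equals $\chi(j)-\chi(j-1)-\frac14\ln j+O(1)$, and $j\ge\kappa n$. Subtracting (15) gives $\mathbb Ew(Y_T)\le\frac k4\ln(T/n)+Ck+o(1)$. The logarithms cancel in (14), proving (13).

*Step 4: Removing the restrictions.* Take $N=n+\lceil\kappa n\rceil$ with $\kappa\le1/2$. Let $F'$ be $F$ with its singular values capped at $LN$. We have $\ln Z_N(F)\le\ln Z_N(F')+\|F-F'\|_*$. By (7),

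$$\Psi_N(F)\ge\Psi_N(F')+(1-1/L)\|F-F'\|_*.$$

Apply (13) to $F'$ in dimension $N$, and then apply (11). This gives

$$\frac{\ln Z_n(F)-\Psi_n(F)}{nk}\le\frac{C_{\kappa,L}}n+\frac{C_0}L+(1+2C_0)\Big(\kappa+\frac1n\Big).$$

Choose $\kappa$ small, $L$ large, and then $n$ large. □

### C.2 Proof of Theorem 2

For a fixed frame $U$, the matrix $O^\top U$ is a uniform frame. By convexity, $\mathbb E_Oe^{\langle OF,D\rangle}\le Z_n(F)$ for every fixed $D\in K$.

Condition on the seed, and bound the term for the chosen message by the sum over all messages. Kraft's inequality $\sum e^{-\ell}\le1$ gives

$$\mathbb E\exp\big(\langle OF,D\rangle-\ell\big)\le Z_n(F).\tag{16}$$

This holds for every fixed $F$, however the message depends on $O$.

Take $F=tG$ attaining (4). Lemmas 6 and 7 give $\ln Z_n(F)\le\rho\|F\|_*-I_n(G,\rho)+\eta nk/2$ for large $n$. Markov's inequality applied to (16) proves the first claim. Jensen's inequality proves the second. □

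## D The optimal code

### D.1 Sending a direction with nearly Gaussian noise

**Lemma 8.** *Fix $\zeta,\theta\in(0,1)$. For large $n$, there are numbers $\ell_0,\alpha$ and a randomized quantizer of fixed length $\ell_0$ with the following properties. Given $v\in\mathbb M$ with $|v|=1$, its output can be coupled as $\Xi=\Xi_0+E$, where $\Xi_0$ is a standard Gaussian matrix, and*

$$\mathbb E\langle E,v\rangle\ge\alpha,\qquad\mathbb E|E|^2\le2\alpha^2,\qquad2(1-\zeta)\ell_0\le\alpha^2\le\theta nk.$$

*Also $\ell_0\ge c_{\zeta,\theta}\,nk$, and the running time is $O_{\zeta,\theta}(nk\log n)$.*

*Proof.* Pad $v$ with zeros to length $d\in[nk,2nk)$, a power of two. Apply shared random signs and the normalized Hadamard transform, as in Ailon & Chazelle (2006), followed by a shared random permutation. Split the result into $J=d/w$ blocks $v_B$ of length $w$, a power of two.

Each transformed coordinate has fourth moment at most $3/d^2$. The variance bound for sampling without replacement gives

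$$\mathbb E|v_B|^2=1/J,\qquad\mathbb E|v_B|^4\le(1+3/w)/J^2.$$

By Hölder's inequality, $\mathbb E|v_B|\ge[J(1+3/w)]^{-1/2}$.

For each block, draw $2^p$ shared standard Gaussian vectors. Send the index of the one with the largest component along $v_B$, using a fixed direction if $v_B=0$. The decoder concatenates the selected vectors, inverts the transform, and removes the padding.

A selected vector has a standard Gaussian component orthogonal to its block direction. Its parallel component is an independent maximum of $2^p$ standard normals. This maximum has variance at most one and mean $c_p$, where $c_p^2/(2p\ln2)\to1$. Define $\Xi_0$ by replacing each maximum with a fresh standard normal. Then

$$\mathbb E|E|^2\le J(c_p^2+2),\qquad\mathbb E\langle E,v\rangle\ge\alpha:=c_p\sqrt{J/(1+3/w)},\qquad\ell_0=Jp\ln2.$$

Choose $p$ large and then $w$ large. □

### D.2 Steering the decoder

Assume $n-k\ge\kappa n$ and $\|F\|_{\rm op}\le Ln$. Write $\Psi=\Psi_n$ and $S=\nabla\Psi$.

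**Algorithm 1** (encoder input $F$; parameters $\zeta,\theta$)

1. Draw shared independent uniform orthogonal matrices $O,O'$. The encoder sets $\bar F=OFO'$. Both parties set $Y=0$.
2. The encoder computes $u=S(Y+\bar F)-S(Y)$.
3. If $|u|\le\zeta\sqrt k$, it sends a stop symbol. The output is $D=O^\top S(Y)O'^\top$.
4. Otherwise it sends $\hat u$, the value $|u|$ rounded up to a multiple of $\zeta^2\sqrt k$. It then sends $u/|u|$ by Lemma 8, with fresh randomness.
5. Both parties set $h=\alpha^2/\hat u^2$ and $Y\leftarrow Y+hS(Y)+\sqrt h\,\Xi$, and return to step 2.

Since $|u|\le2\sqrt k$, the stop symbol and $\hat u$ fit in a fixed header of $O_\zeta(1)$ bits. The messages are therefore prefix-free.

**Proposition 9.** *Fix $\kappa,\tau>0$ and $L\ge1$. There are $\zeta,\theta$ such that the following holds for large $n$. Let $F=\sum_{i\le k}\sigma_iu_iv_i^\top$ be an SVD, and put $x_i=u_i^\top Dv_i$. Algorithm 1 uses $O_{\kappa,L,\tau}(1)$ rounds in expectation. With probability at least $1/2$,*

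$$\sum_i|x_i-m_i(F)|\le\tau k,\qquad\ell\le\langle F,S(F)\rangle-\Psi(F)+\tau nk.\tag{17}$$

*The law of $(\ell,x)$ is invariant under permutations of indices having equal $\sigma_i$.*

*Proof.* Constants $C$ and implicit constants depend only on $\kappa,L$ unless indicated. Take $\zeta\le1/8$ and $\theta\le\zeta^2$.

*Step 1: One round.* Condition on the past. Since $\zeta\sqrt k\le\hat u\le3\sqrt k$,

$$h/n\le\theta/\zeta^2\le1,\qquad\zeta^2hk\le\alpha^2\le9hk.$$

The increment of $Y$ is $\sqrt h\,\Xi_0+z$, where $z=hS(Y)+\sqrt h\,E$ and $\mathbb E|z|^2\le Ch^2k$.

Let $X$ be either $Y$ or $Y+\bar F$. Because $S$ is $(C/n)$-Lipschitz,

$$\big|\Psi(X+\sqrt h\,\Xi_0+z)-\Psi(X+\sqrt h\,\Xi_0)-\langle S(X),z\rangle\big|\le\frac Cn\big(\sqrt h\,|\Xi_0||z|+|z|^2\big).$$

By Cauchy–Schwarz, the right side has mean $O(hk\sqrt{h/n})$. For the Gaussian part, the heat equation, (8), and the Lipschitz bound give

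$$\begin{aligned}\mathbb E\Psi(X+\sqrt h\,\Xi_0)-\Psi(X)&=\frac12\int_0^h\mathbb E\big(k-|S|^2+\mathcal R\big)(X+\sqrt s\,\Xi_0)\,ds\\&=\frac h2\big(k-|S(X)|^2\big)+O\big(hk(\sqrt{h/n}+1/n)\big).\end{aligned}$$

Put $V(Y)=\Psi(Y+\bar F)-\Psi(Y)$. Subtract the estimates for the two choices of $X$, using $S(Y+\bar F)=S(Y)+u$. The terms $h\langle u,S(Y)\rangle$ cancel, leaving

$$\mathbb EV(Y^+)-V(Y)\ge\alpha\sqrt h\,|u|-\frac h2|u|^2-\frac{C\alpha^2}{\zeta^2}\Big(\frac{\sqrt\theta}\zeta+\frac1n\Big).$$

Since $1-\zeta\le|u|/\hat u\le1$, the first two terms total at least $(1-\zeta^2)\alpha^2/2$. Choose $\theta$ small and $n$ large so that the error is at most $\zeta\alpha^2/2$. By Lemma 8, the expected gain is then at least $1-4\zeta$ times the length sent in this round, including its header.

*Step 2: Termination.* We have $|V|\le\|F\|_*\le Lnk$, and each nonterminal round gains $\Omega_{\zeta,\theta}(nk)$ in expectation. Optional stopping shows that the expected number of rounds is bounded independently of $n$ and $k$. It also gives

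$$(1-4\zeta)\,\mathbb E\ell\le\mathbb EV(Y_{\rm final})-\Psi(F)+O_\zeta(1).$$

At termination, convexity gives

$$V(Y)\le\langle\bar F,S(Y+\bar F)\rangle\le\langle F,D\rangle+\zeta Lnk.$$

Define $A(F')=\ell+\Psi(F')-\langle F',D\rangle$. These bounds imply $\mathbb E\ell\le Cnk$, and hence $\mathbb EA(F)\le C\zeta nk$.

*Step 3: Concentration.* The matrix $S(Y_{\rm final})$ depends on $O$ only through the message. Conditioning on $O'$ and applying (16) and (13), we get

$$\mathbb Ee^{-A(F')}\le e^{Ck}\qquad\text{for each fixed }F'\text{ with }\|F'\|_{\rm op}\le(L+1)n.\tag{18}$$

In particular, the negative part of $A(F)$ has mean $O(k)$. Markov's inequality for its positive part gives $A(F)\le C\zeta nk$ with probability at least $3/4$.

For $s\in\{-1,1\}^k$, let $F_s=F+\sqrt\zeta\,n\sum_is_iu_iv_i^\top$. By (18) and a union bound, all $2^k$ inequalities $A(F_s)\ge-\zeta nk$ hold with probability at least $3/4$ for large $n$. Smoothness of $\Psi$ gives

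$$A(F_s)-A(F)\le\sqrt\zeta\,n\sum_is_i(m_i-x_i)+C\zeta nk.$$

On both events, take $s_i$ to be the sign of $x_i-m_i$. Then $\sum_i|x_i-m_i|\le C\sqrt\zeta\,k$. Substituting this into $\ell=A(F)+\sum_i\sigma_ix_i-\Psi(F)$ proves (17) for small $\zeta$.

*Step 4: Symmetry.* Suppose $P,P'$ are orthogonal and $PFP'=F$. Replacing $(O,O')$ by $(OP,P'O')$ preserves their law and leaves $\bar F$ unchanged. It changes $D$ into $P^\top DP'^\top$. Taking $P,P'$ to permute singular vectors with equal singular values proves the last claim. □

### D.3 Proof of Theorem 3

Proposition 9 requires a bound on $\|F\|_{\rm op}$ and controls only the average error over singular directions. We therefore treat the largest singular values of $G$ as one group.

*Step 1: The target.* Fix a small $\epsilon>0$ with $\rho'=\rho+8\epsilon\le(1+\rho)/2$. Pad to $N=n+\lceil\epsilon n\rceil$ rows, and write $\Psi=\Psi_N$ and $S=\nabla\Psi$. Normalize $G=\sum_ig_iu_iv_i^\top$ so that $g_1\ge\dots\ge g_k\ge0$ and $\sum_ig_i=Nk$.

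Let $t_*$ attain $I_N(G,\rho')$, and put $M=S(t_*G)$. Optimality of $t_*$ and convexity of $\Psi$ give

$$\langle G,M\rangle=\rho'Nk,\qquad\langle X,M\rangle-\Psi(X)\le I_N(G,\rho')\quad\text{for every }X.\tag{19}$$

Set $q=\lfloor\epsilon^2k\rfloor$ and $G'=\sum_{i>q}g_iu_iv_i^\top$. Then $\|G'\|_{\rm op}\le N/\epsilon^2$. Define

$$F=\frac N\epsilon\sum_{i\le q}u_iv_i^\top+tG',$$

where $t\ge0$ is the least value with $\langle G',S(F)\rangle\ge\langle G',M\rangle-\epsilon Nk$. By (7), $t\le1/\epsilon$. Thus $\|F\|_{\rm op}\le N/\epsilon^3$.

Minimality gives $t\langle G',S(F)\rangle\le t\langle G',M\rangle$. Also $\Psi(F)\ge\Psi(tG')$, since $\Psi$ is nondecreasing in each singular value. By (19),

$$\langle F,S(F)\rangle-\Psi(F)\le\epsilon Nk+I_N(G,\rho').\tag{20}$$

*Step 2: One attempt.* Apply Proposition 9 with $\tau=\epsilon^3$. On the event (17),

$$\langle G',D\rangle\ge\langle G',M\rangle-2\epsilon Nk.$$

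If $q\ge1$, then (7) and (17) also give

$$\sum_{i\le q}(1-x_i)\le\epsilon q+\epsilon^3k\le3\epsilon q.$$

The terms $1-x_i$ for $i\le q$ are nonnegative, and they are exchangeable conditional on (17). So $\sum_{i\le q}g_i(1-x_i)$ has conditional mean at most $3\epsilon Nk$. It is at most $6\epsilon Nk$ with conditional probability at least $1/2$. When $q=0$, this sum is empty.

Since $\langle G-G',M\rangle\le\sum_{i\le q}g_i$, we conclude that with probability at least $1/4$,

$$\langle G,D\rangle\ge(\rho'-8\epsilon)Nk=\rho\|G\|_*,\qquad\ell\le I_N(G,\rho')+2\epsilon Nk.\tag{21}$$

*Step 3: Repetition.* The encoder can check (21). It tries independent shared seeds until (21) holds. It then sends the number of that attempt in unary, followed by that attempt's message. The expected number of attempts is at most four.

The decoder removes the added rows, which preserves both feasibility and $\langle G,D\rangle$. By (12), the expected length is at most $I_n(G,\rho)+\eta nk$ for small $\epsilon$ and large $n$. Each round uses two evaluations of (5) and one call to Lemma 8, giving the stated computational cost. □

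## E Proof of Theorem 1

*Step 1: The most expensive spectrum.* The function $\Psi_n$ is convex and symmetric in the singular values. Averaging the first $r$ of them cannot increase it. Hence, among matrices of rank at most $r$, the cost $I_n(G,\rho)$ is largest at a matrix $Q$ with $r$ unit singular values.

Let $\gamma=r/n$ and $F=nsQ$. When $a>0$, set $x=a/\sqrt{n^2s^2+a^2}$. The constraint defining $a$ becomes $2a/n=1-\gamma+\gamma x$. The maximizer in (4) satisfies $\rho=m_1$, which by (5) is the first line of (1). At this point,

$$\rho s=\frac{\gamma(1-x^2)}4+\frac{(1-\gamma)(1-x)}{2x}.$$

Substituting into $\rho s-\Psi_n(F)/(nr)$ gives the second line of (1).

For $\gamma=1$, this calculation covers $\rho=\frac12\sqrt{1-x^2}<\frac12$ and gives $\rho^2/2$. In the remaining case, $a=0$ and $s\ge1/2$. Then

$$\Psi_n(F)/n^2=s-\tfrac14\ln(2s)-\tfrac38,\qquad\rho=1-\frac1{4s},$$

which gives (2). Thus

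$$\max_{\operatorname{rank}G\le r}I_n(G,\rho)=I_n(Q,\rho)=nrR_{r/n}(\rho).\tag{22}$$

By Lemma 6 with $k=r$, the functions $R_{r/n}$ are uniformly bounded and uniformly Lipschitz on compact subsets of $(0,1)$.

*Step 2: Lower bound.* Restrict the gradients and the codebook to the first $r$ columns. Theorem 2, applied to $n\times r$ matrices, and (22) give the lower bound.

*Step 3: Upper bound.* Fix a small $\eta>0$ and a matrix $G_0\in\mathbb R^{n\times r}$ with $\|G_0\|_*=1$. Apply Theorem 3 at level $\rho+2\eta$ to $OG_0$, with $O$ uniform. By (22) and Markov's inequality, with probability at least some $c=c(\rho,\eta)>0$, the length is at most

$$\ell_1=nr\big(R_{r/n}(\rho+2\eta)+2\eta\big).$$

For each seed there are at most $e^{\ell_1}$ such messages.

Replace each decoded matrix by a random frame with that matrix as its mean. Since scores are at most one, the selected frame scores at least $\rho+\eta$ with conditional probability at least $\eta$. For each fixed message, its frame is independent of $O$. A union bound over messages shows that a uniform frame $U$ satisfies

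$$\Pr\big(\langle G_0,U\rangle\ge\rho+\eta\big)\ge c\eta\,e^{-\ell_1}.\tag{23}$$

The law of $\langle G,U\rangle$ depends only on $n$ and the nonzero singular values of $G$. Hence (23) holds for all $G\in\mathbb R^{n\times k}$ of rank at most $r$ and unit nuclear norm.

This set has an $\eta$-net in nuclear norm with at most $(3/\eta)^{nk}$ points. Draw $O_{\rho,\eta}(nk\,e^{\ell_1})$ independent uniform frames. With positive probability, every net point scores at least $\rho+\eta$ against one of them. These frames form a codebook at level $\rho$, so $\mathfrak B_r(\rho)\le\ell_1+O_{\rho,\eta}(\ln n)$. Let $n\to\infty$ and then $\eta\to0$. □

## F Proof of Proposition 4

**(a)** Given a frame $Q$, apply Theorem 3 to $OQO'$, with shared uniform rotations $O,O'$, and rotate the output back. The mean output is invariant under all pairs of rotations fixing $Q$. It therefore equals $\rho'Q$ for a scalar $\rho'\in[\rho,1]$, which does not depend on $Q$.

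Let $C$ be obtained from $H$ by replacing each singular value $\sigma$ with $\min\{\sqrt k\,\sigma/\delta,1\}$. Corollary 2 of Anonymous (2026) states that

$$\langle G,C\rangle\ge\|G\|_*-\sqrt k\,\delta\qquad\text{whenever }|G-H|\le\delta.$$

Replace each of the $k$ singular values of $C$ by a random sign with that mean, and encode the resulting frame. Then $\mathbb ED=\rho'C$. Equation (22) gives the length bound.

**(b)** For a frame $Q$, the gradients $\pm\delta Q/\sqrt k$ share the observation $H=0$. Adding their two guarantees gives $c\ge\sqrt k\,\delta$.

Next take $H=G=sOQ$, with $O$ uniform and $s\to\infty$. The guaranteed fraction tends to $\rho$. The expectation bound in Theorem 2, together with (22) and the uniform continuity of $R_{k/n}$, gives the length bound.

**(c)** With step size $\lambda$, smoothness and part (a) give

$$\mathbb Ef(W_{t+1})\le\mathbb Ef(W_t)-\lambda\rho'\big(\mathbb E\|\nabla f(W_t)\|_*-\sqrt k\,\delta\big)+\frac{\beta\lambda^2}2.$$

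Sum over $t<T$ and divide by $\lambda\rho'T$. Substituting $\lambda=\sqrt{2\Delta_0/(\beta T)}$ and using $\rho'\ge\rho$ proves (6). □
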